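# Learning Horn Expressions that Create and Drop Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A range restricted Horn clause never creates a term in its consequent, and a constrained clause never drops a term from its antecedent. Each restriction makes Horn expressions learnable from entailment. This paper asks how much creating and dropping can be allowed together, when the terms permitted in each role are the instances of finitely many patterns. For patterns without repeated variables there is a decidable dichotomy. If the terms permitted in both roles can be directly nested only a bounded number of times, the class is learnable in polynomial time for every fixed predicate arity and number of variables per clause. Otherwise, with arity four and eight variables, a deterministic learner needs $2^n-1$ queries on targets of size $O(n^2)$. The lower bound allows arbitrary first order theories as hypotheses, and holds under any computable bound on the depth of membership queries. In particular, it applies to expressions that mix range restricted and constrained clauses. When patterns may repeat variables, polynomial time learnability of the class is undecidable.

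## 1. INTRODUCTION

In learning from entailment, a learner must identify an unknown Horn expression $T$ by asking whether $T$ implies clauses of its choice and by proposing hypotheses. The propositional problem was solved by Frazier and Pitt [8], building on [2]. First order results followed for several restricted classes [6, 10, 12].

Arias and Khardon [4] gave one algorithm for all *closed* classes, in which the derivation of a clause uses only terms of that clause. Their two examples are closed for opposite reasons. Range restricted clauses may drop terms but not create them, and constrained clauses may create terms but not drop them. They point out that their class excludes expressions with clauses of both kinds.

We regard these two classes as extreme cases of a *policy*, which lists patterns for the terms that may be created and for those that may be dropped. We ask which policies are learnable. The answer depends on the *transient* terms, those that may be both created and dropped. A policy gives a closed class exactly when there are no transient terms, but learnability extends further. For linear patterns, it holds exactly when there is a bound on the length of sequences of transient terms, each an argument of the next (Theorem 6.1). Here learnability means polynomial time for each fixed arity and number of variables per clause.

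The positive half requires learning with intermediate terms that do not occur in the examples. Such terms are identified at the end of [4] as an obstacle to the method used there.

The negative half needs no complexity assumption, and it places no limit on the size or syntax of hypotheses. We construct $2^n$ short clauses, each implied by all targets but one. Together with clauses common to all targets, they imply a short clause that no target implies. Every logical theory therefore has a short counterexample that eliminates at most one target.

Section 2 introduces policies. Sections 3 and 4 give the algorithm and its analysis, and Section 5 proves the lower bound. Section 6 derives the dichotomy and the undecidability result. Section 7 compares the results with earlier work.

## 2. PRELIMINARIES

We fix a finite set $F$ of function symbols, at least one of positive arity. The learner is also given $s$ predicates of arity at most $a$. There is no equality predicate. A *clause* is a universally quantified definite clause $A\to b$, where $A$ is a finite set of atoms and $b$ is an atom. An *expression* is a finite conjunction of clauses.

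$\mathrm{Terms}(\cdot)$ is the set of terms and subterms of its argument, and $\mathrm{Atoms}(V)$ is the set of atoms with all arguments in $V$. Variables and constants have depth 0. A term is *linear* if no variable occurs in it twice. Equal subterms are stored once, and the *size* of a clause is its number of atoms plus its number of distinct terms. The size of an expression is the sum over its clauses.

A *derivation* of $A\to b$ from $T$ is a finite tree of atoms with root $b$. Each node is either a leaf belonging to $A$, or follows from its children by an instance of a clause of $T$. It is standard that $T\models A\to b$ if and only if a derivation exists [13].

### 2.1. Policies

The clause $A\to b$ *creates* the terms in $\mathrm{Terms}(b)\setminus\mathrm{Terms}(A)$ and *drops* those in $\mathrm{Terms}(A)\setminus\mathrm{Terms}(b)$. For a set $\Gamma$ of terms, $[\Gamma]$ is the set of all their instances, ground or not.

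**Definition 2.1.** A *policy* is a pair $(\Gamma,\Delta)$ of finite sets of terms, called patterns. It is *linear* if all its patterns are. The class $\mathrm{Horn}(\Gamma,\Delta)$ consists of the expressions whose clauses create only terms in $[\Gamma]$ and drop only terms in $[\Delta]$. The members of $X=[\Gamma]\cap[\Delta]$ are *transient*.

The range restricted expressions are $\mathrm{Horn}(\emptyset,\{x\})$, the constrained ones are $\mathrm{Horn}(\{x\},\emptyset)$, and $\mathrm{Horn}(\{x\},\{x\})$ contains all expressions. Note that $X$ is closed under substitution.

**Example 2.1.** Let $\Gamma=\{pair(node(x),node(y))\}$ and $\Delta=\{x\}$. An expression may then combine arbitrary range restricted clauses with clauses such as
$$source(node(x))\wedge sink(node(y))\to request(pair(node(x),node(y))).$$

**Lemma 2.1.** *Let $T\in\mathrm{Horn}(\Gamma,\Delta)$. Every term in a derivation of $A\to b$ from $T$ belongs both to $\mathrm{Terms}(A)\cup[\Gamma]$ and to $\mathrm{Terms}(b)\cup[\Delta]$.*

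*Proof.* We first check that instances of a clause $C$ of $T$ obey the policy. A term created by $C\theta$ is either $u\theta$ for a term $u$ created by $C$, or a subterm of $x\theta$ for a variable $x$ created by $C$. In the first case it lies in $[\Gamma]$. In the second, $\Gamma$ contains a variable, so all terms lie in $[\Gamma]$. Dropped terms are symmetric. The two assertions follow by induction from the leaves and from the root, respectively. ∎

Thus the class is closed in the sense of [4] if $X=\emptyset$. Conversely, let $u\in X$ have the possibly empty argument list $\bar u$. The clauses $p(\bar u)\to q(u)$ and $q(u)\to r(\bar u)$ obey the policy, and the derivation of $p(\bar u)\to r(\bar u)$ shows that the class is not closed.

**Definition 2.2.** Let $U$ be closed under subterms. Its *hull* is the least superset of $U$ that contains a transient term $f(u_1,\dots,u_r)$, $r\ge0$, whenever it contains $u_1,\dots,u_r$. A *frame* is a finite subterm closed set equal to its hull. The *growth* $g(n)$ is the supremum of $|\mathrm{hull}(U)|$ over subterm closed $U$ with $|U|\le n$.

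In Example 2.1, $g(n)\le n+n^2$.

### 2.2. The Learning Model

A membership query $\mathrm{EntMQ}(C)$ reports whether $T\models C$. An equivalence query $\mathrm{EntEQ}(H)$ either confirms that $H$ is logically equivalent to $T$, or returns a clause implied by exactly one of them. A learner runs in polynomial time if, at every moment, its time is polynomial in $s$, the size of $T$ and the size of the largest counterexample received so far.

A class is *learnable* if, for all fixed $k$ and $a$, its members with at most $k$ variables per clause and arity at most $a$ can be identified in polynomial time by a deterministic learner. We write $m$ for the number of clauses of $T$. We write $t$ and $e$ for the largest number of distinct terms in a clause of $T$ and in a counterexample, respectively.

## 3. THE ALGORITHM

In this section and the next, $T\in\mathrm{Horn}(\Gamma,\Delta)$ and $g$ is bounded by a polynomial. In particular no variable is transient, since otherwise all terms would be transient and $g(1)$ would be infinite.

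For a frame $V$ and $I\subseteq\mathrm{Atoms}(V)$, let
$$\mathrm{cl}_V(I)=\{b\in\mathrm{Atoms}(V): T\models I\to b\}.$$
This set is computed with one membership query per atom. The pair $(V,I)$ is *open* if $\mathrm{cl}_V(I)\ne I$.

### 3.1. Minimising an open pair

As in [4], we simplify a counterexample by generalising and removing terms. However, a transient term cannot simply be removed, because the target may rebuild it during a derivation. We therefore operate only on non-transient terms, in a way that takes frames to frames.

For $v\in V\setminus X$, the *move at $v$* uses two sets $Y$ and $L$.

- If $v$ is not a variable, then $Y=\{v\}$ and $L=V$.
- If $v$ is a variable, then $Y$ consists of the terms of $V$ having $v$ as an argument, and $L=V\setminus\{v\}$.

For $u\in Y$, let $\hat u$ be a new variable $x_u$. For $u\in L\setminus Y$, let $\hat u=u$ if $u$ is a variable, and $\hat u=f(\hat u_1,\dots,\hat u_r)$ if $u=f(u_1,\dots,u_r)$. The substitution $\sigma=\{x_u\mapsto u: u\in Y\}$ satisfies $\hat u\sigma=u$. The move produces
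$$V'=\{\hat u:u\in L\},\qquad I'=\{b\in\mathrm{Atoms}(V'):b\sigma\in I\}.$$
An open pair is *minimal* if no move produces an open pair.

**Example 3.1.** Let $X=[\{f(h(x))\}]$ and let $T$ be $p(f(x))\to q(x)$. Take $V=\{y,h(y),f(h(y))\}$ and $I=\{p(f(h(y)))\}$. There is no move at $f(h(y))$. Up to renaming, the move at $h(y)$ gives the minimal pair $(\{x,f(x)\},\{p(f(x))\})$.

### 3.2. The main loop

The learner stores frames $W$, each with a sequence $S_W$ of subsets of $\mathrm{Atoms}(W)$. For a set of atoms $J$, let $J|b$ consist of the atoms of $J$ all of whose terms lie in $\mathrm{Terms}(b)\cup[\Delta]$.

**Algorithm 1.**

1. Start with no stored frames and with $H$ empty.
2. Ask $\mathrm{EntEQ}(H)$. If it succeeds, return $H$. Otherwise let $A\to b$ be the counterexample.
3. Set $V=\mathrm{hull}(\mathrm{Terms}(A\to b))$. Let $I$ be the least superset of $A$ such that $J\tau\subseteq I$ implies $\mathrm{cl}_W(J)\tau\subseteq I$, for every stored $W$, every $J\in S_W$ and every substitution $\tau$ with $W\tau\subseteq V$.
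4. While some move takes $(V,I)$ to an open pair, replace $(V,I)$ by that pair.
5. If $V$ is a renaming of a stored frame, rename $(V,I)$ accordingly. Otherwise store $V$ with an empty sequence.
6. Find the first $J\in S_V$ such that $J\cap I\ne J$ and $(V,J\cap I)$ is open, and replace it by $J\cap I$. If there is none, append $I$ to $S_V$.
7. Let $H$ consist of the clauses $J|b\to b$, for all stored $W$, $J\in S_W$ and $b\in\mathrm{cl}_W(J)\setminus J$. Go to step 2.

## 4. PROOF OF CORRECTNESS

On a single frame the target behaves as a small propositional Horn expression, and step 6 is the update of [2]. The main task is to show that only polynomially many frames are ever stored.

### 4.1. Properties of frames

A *$V$-instance* is an instance of a clause of $T$ with all its terms in $V$. There are at most $m(|V|+1)^k$ of them. A set of atoms *violates* an instance if it contains the antecedent but not the consequent.

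**Lemma 4.1.** *For a frame $V$, the pair $(V,I)$ is open if and only if $I$ violates a $V$-instance.*

*Proof.* The consequent of a violated instance lies in $\mathrm{cl}_V(I)\setminus I$. Conversely, take a derivation of $I\to b$ with $b\in\mathrm{cl}_V(I)\setminus I$. By Lemma 2.1 each of its terms is in $V$ or is transient. Transient terms are not variables and $V$ is a frame, so induction on depth puts all these terms in $V$. Some node outside $I$ has all its children in $I$, and the instance used there is violated. ∎

**Lemma 4.2.** *A move takes a frame to a frame. It does not increase the number of terms, and it decreases the number of terms plus the number of non-variable terms.*

*Proof.* The arguments of a term in $L\setminus Y$ lie in $L$, so $V'$ is subterm closed. Suppose that $f(\hat u_1,\dots,\hat u_r)\in X$, with all $u_i\in L$. Applying $\sigma$ shows that $u=f(u_1,\dots,u_r)$ is in $X$, and hence in $V$. Now $u\ne v$ because $v\notin X$. If $v$ is a variable, no $u_i$ equals $v$ either. Thus $u\in L\setminus Y$, and $f(\hat u_1,\dots,\hat u_r)=\hat u\in V'$.

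Finally, $u\mapsto\hat u$ is a bijection from $L$ to $V'$ that takes variables to variables, and $v$ is either removed or turned into a variable. ∎

### 4.2. Properties of minimal pairs

**Lemma 4.3.** *Let $(V,I)$ be minimal, let $I$ violate the $V$-instance $C\theta$, and let $v\in V\setminus X$. If $v$ is a variable, then $v=x\theta$ for a variable $x$ of $C$. Otherwise $v=u\theta$ for a non-variable term $u$ of $C$.*

*Proof.* Suppose not, and consider the move at $v$. In both cases $u\theta\in L$ for all $u\in\mathrm{Terms}(C)$, and $u\theta\notin Y$ when $u$ is not a variable. For variable $v$, the latter holds because the arguments of $u\theta$ are images of terms of $C$.

Define $x\theta'=\widehat{x\theta}$. Induction gives $u\theta'=\widehat{u\theta}$ for all $u\in\mathrm{Terms}(C)$. So $C\theta'$ is a $V'$-instance with $C\theta'\sigma=C\theta$, and $I'$ violates it. This contradicts minimality. ∎

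Put $g_0=g(t)$ and $g_{i+1}=g(g_i+t)$.

**Lemma 4.4.** *The frame of a minimal pair has at most $k$ variables and at most $g_k$ terms. Up to renaming, at most $m\,k!\,(M+1)^k$ such frames have $M$ or fewer terms.*

*Proof.* Take $C\theta$ as in Lemma 4.3, which gives the bound on variables. List the variables of $C$ as $x_1,\dots,x_j$. Put first those mapped to variables, and then the others by nondecreasing depth of their images. For $0\le i\le j$ let
$$V_i=\mathrm{hull}\big(\mathrm{Terms}(\{u\theta: u\in\mathrm{Terms}(C)\text{ has its variables among }x_1,\dots,x_i\})\big).$$
Then $V_i\subseteq V$, and $V_i$ depends only on $C$, the ordering and $x_1\theta,\dots,x_i\theta$. Lemma 4.3 and induction on depth give $V_j=V$.

We claim that $x_{i+1}\theta$ is a variable or belongs to $V_i$. Assume that it is not a variable. We show by induction that each of its subterms $v$ is in $V_i$.

- If $v$ is a variable, then $v=x_l\theta$ for some $l$, and $l\le i$ by the ordering.
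- If $v$ is transient, its arguments are in $V_i$, and hence so is $v$.
- Otherwise $v=u\theta$ for a non-variable term $u$ of $C$. The variables of $u$ map to proper subterms of $v$, so they are among $x_1,\dots,x_i$.

This proves the claim. Consequently $V$ is determined up to renaming by $C$, the ordering, and $j$ successive choices. Each choice is a new variable or an element of the current $V_i$, and $|V_i|\le M$. This gives the count. The claim also gives $|V_{i+1}|\le g(|V_i|+t)$, and $|V_0|\le g(t)$. ∎

### 4.3. Properties of the hypothesis and the sequences

**Lemma 4.5.** *At all times $T\models H$ and $H\in\mathrm{Horn}(\Gamma,\Delta)$. At step 6 the pair $(V,I)$ is minimal, and every $J\in S_V$ with $J\subseteq I$ satisfies $\mathrm{cl}_V(J)\subseteq I$.*

*Proof.* By Lemma 2.1, a derivation of $J\to b$ takes from $J$ only atoms of $J|b$. So $T\models J|b\to b$. This clause drops only terms of $[\Delta]$ by construction, and it creates only terms of $[\Gamma]$ by Lemma 2.1.

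Each counterexample $A\to b$ is therefore implied by $T$ and not by $H$. All atoms added in step 3 follow from $A$ and $H$, so $b\in\mathrm{cl}_V(I)\setminus I$. Thus step 4 starts with an open pair, and by Lemma 4.2 it ends with a minimal one.

Compose the substitutions of steps 4 and 5. The result $\tau$ maps the final frame into the initial one, and the final set of atoms is the inverse image of the initial one under $\tau$. The last assertion now follows from step 3. ∎

The next lemma is the argument of [2], used with closures as in [3].

**Lemma 4.6.** *The length of $S_V$ never exceeds the number of $V$-instances.*

*Proof.* Write $S_V=(J_1,J_2,\dots)$. Suppose that in step 6 the set $I$ violates a $V$-instance $c$ whose antecedent lies in $J_i$. Then $J_i\cap I$ violates $c$. Moreover $J_i\not\subseteq I$ by Lemma 4.5, since the consequent of $c$ is in $\mathrm{cl}_V(J_i)$. So $J_i$ passes the test of step 6.

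We maintain the following invariant: if $J_j$ violates a $V$-instance $c$, then no $J_i$ with $i<j$ contains the antecedent of $c$. By the observation above, appending $I$ preserves it.

Now let $J_j$ be replaced by $J_j\cap I$. Shrinking $J_j$ cannot harm the invariant for later entries. If $J_j\cap I$ violates $c$, then $J_j$ or $I$ does. In the first case we use the old invariant. In the second we use the observation and the fact that no earlier entry passed the test.

Every entry violates some $V$-instance by Lemma 4.1, and by the invariant no two entries violate the same one. ∎

### 4.4. Counting the queries

**Theorem 4.1.** *If a policy has polynomially bounded growth, then $\mathrm{Horn}(\Gamma,\Delta)$ is learnable, with hypotheses from the same class. Algorithm 1 makes $O(k!\,m^2s\,(M+1)^{2k+a})$ equivalence queries, where $M=\min(g(e),g_k)$.*

*Proof.* By Lemmas 4.2 and 4.4, stored frames have at most $M$ terms, and there are at most $m\,k!\,(M+1)^k$ of them. Each has at most $m(M+1)^k$ entries. Each entry is appended once and shrinks at most $s(M+1)^a$ times. Every iteration appends or shrinks an entry, which gives the bound.

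Fix $k$ and $a$. A hull is computed by repeatedly trying each symbol of $F$ on the terms found so far. Stored frames have at most $k$ variables, so the substitutions in steps 3 and 5 can be enumerated. Step 4 makes at most $2g(e)$ moves, each chosen among at most $g(e)$ candidates. Hence the time used is polynomial in $m$, $s$ and $g(e)$. The same count applies to every initial part of the run. ∎

## 5. A LOWER BOUND FOR MIXED EXPRESSIONS

**Definition 5.1.** A *pump* for a policy is a term $u$ together with an instance $u^+$ of $u$, such that $u$ is a proper subterm of $u^+$, both have the same variables, and $\mathrm{Terms}(u^+)\setminus\mathrm{Terms}(u)\subseteq X$.

The simplest example is $u=x$ and $u^+=f(x)$, when $f(x)$ is transient. Throughout this section we fix a pump, a computable function $\varphi$ and $n\ge1$, and put $N=2^n$. Implied constants depend on the pump and on $\varphi$.

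A *position* is an instance $p=u\theta$. Its *successor* is $p^+=u^+\theta$, which is well defined and is again a position. The term $p$ occurs at a fixed place strictly inside $p^+$, so the successor map is injective and increases depth. The positions therefore form disjoint infinite *rays*.

We write $p+i$ for the $i$-th successor of $p$. The *height* of $p$ is the number of positions before it on its ray. It is at most the depth of $p$, and $u$ itself has height 0.

### 5.1. Outline of the construction

The positions of a ray are labelled cyclically with $0,\dots,N-1$. The target $T_w$ approves every label except a secret label $w$. A goal atom follows if one whole cycle of labels is approved. This never happens in a target, but it must happen in any hypothesis that approves all labels and implies the clauses common to the targets.

A learner could find $w$ by binary search if it could ask whether part of a cycle is approved. To prevent this, the computation must pass through a gate between consecutive labels. The gate opens only at heights that membership queries cannot name.

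### 5.2. The targets

A *counter program* is a finite directed graph with two distinguished nodes *in* and *out*. Its edges carry instructions $c_i{+}{+}$, $c_i{-}{-}$ or tests $c_i=0$, on three integer counters. A *run* is a walk from *in* to *out* that passes all its tests, and starts and ends with all counters zero. Its *peak* is the largest value taken by a counter.

**Lemma 5.1.** *There is a counter program of size $O(n)$ that has a run, and whose runs all have peak at least $\varphi(n)+2$.*

*Proof.* For every computable $\psi$, some deterministic machine with two nonnegative counters takes $(2^n,0)$ to $(2^{\psi(n)},0)$ for all $n$ [15]. Take $\psi=\varphi+1$. Precede the machine by an increment and $n$ doubling loops, and follow it by a loop that clears the counter.

The only transition not directly available in a counter program is "check that $c>0$ and decrement $c$". Replace it by
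$$c{-}{-};\quad (c{-}{-};\,c_3{+}{+})^*;\quad c=0;\quad (c{+}{+};\,c_3{-}{-})^*;\quad c_3=0.$$
Starting with $c_3=0$, this block can be completed exactly when $c\ge1$, and its net effect is to decrement $c$. So runs exist, and each follows the computation of the machine. ∎

Fix this program and let $K\ge\varphi(n)+2$ be the least peak of a run.

We use unary predicates $G$ and $Q_i^\beta$, where $1\le i\le n$ and $\beta\in\{0,1\}$. We also use binary predicates $D_0,\dots,D_n$, and a predicate $S_\alpha$ of arity four for each node $\alpha$ of the program. A *label* is a number $v\in\{0,\dots,N-1\}$ with bits $v_1,\dots,v_n$, least significant first. We abbreviate
$$Q[v](p)=\{Q_1^{v_1}(p),\dots,Q_n^{v_n}(p)\},\qquad Ok(p)=D_n(p,p),$$
$$In(p)=S_{in}(p,p,p,p),\qquad Out(p)=S_{out}(p,p,p,p).$$

In the clauses below, $p,r,r_1,r_2,r_3$ are copies of $u$ with disjoint variables. In instances they therefore range over all positions. For a label $w$, the target $T_w$ has the following clauses, for all applicable $i,j,\beta$.

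$$
\begin{array}{ll}
(1a)& Q_1^1(p)\wedge\dots\wedge Q_{i-1}^1(p)\wedge Q_i^\beta(p)\to Q_i^{1-\beta}(p^+)\\
(1b)& Q_j^0(p)\wedge Q_i^\beta(p)\to Q_i^\beta(p^+)\qquad (j<i)\\
(2)& Q_i^0(r)\wedge Q_i^1(r)\wedge Q_j^\beta(p)\to D_0(p,r)\\
(3_w)& Q[w](r)\wedge Q_j^{1-w_j}(p)\to D_0(p,r)\\
(4)& D_{j-1}(p,r)\wedge Q_j^\beta(p)\to D_j(p,r)\\
(5)& D_n(p,r^+)\to D_n(p,r)\\
(6)& Ok(p)\wedge Q[N-1](p)\to In(p)\\
(7)& Ok(p)\wedge Out(p^+)\to In(p)\\
(8)& Out(p)\wedge Q[0](p)\to G(p)\\
(9)& G(p^+)\to G(p)
\end{array}
$$

It also has a *gate clause* for each edge from $\alpha$ to $\alpha'$. These are as follows for the first counter, and analogous for the other two.

$$
\begin{array}{ll}
c_1{+}{+}:& S_\alpha(p,r_1^+,r_2,r_3)\to S_{\alpha'}(p,r_1,r_2,r_3)\\
c_1{-}{-}:& S_\alpha(p,r_1,r_2,r_3)\to S_{\alpha'}(p,r_1^+,r_2,r_3)\\
c_1=0:& S_\alpha(p,p,r_2,r_3)\to S_{\alpha'}(p,p,r_2,r_3)
\end{array}
$$

Let $B$ consist of all these clauses except $(3_w)$. It does not depend on $w$.

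In each clause, either the two sides have the same terms, or one side has in addition the terms by which one successor exceeds its predecessor. Those terms are transient. So $T_w\in\mathrm{Horn}(\Gamma,\Delta)$, and each of its clauses is range restricted or constrained. Each clause has size $O(n)$, and the total size is $O(n^2)$.

**Lemma 5.2.** *The gate clauses derive $Out(p)$ from $In(p)$ if and only if $p$ has height at least $K$.*

*Proof.* Starting from $In(p)$, the first argument stays $p$ and the others stay on its ray. Read counter $i$ as $\mathrm{height}(p)-\mathrm{height}(r_i)$. Derivations of $Out(p)$ then correspond exactly to runs with peak at most $\mathrm{height}(p)$. ∎

### 5.3. Properties of membership queries

A clause is *shallow* if every position that is an argument of one of its atoms has height at most $\varphi(n)$. This holds in particular if all its terms have depth at most $\varphi(n)$.

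**Lemma 5.3.** *For a shallow clause $A\to b$, the truth value of $T_w\models A\to b$ is the same for all labels $w$, with at most one exception.*

*Proof.* Say that an atom *holds* if $T_w$ derives it from $A$. Only (1a) and (1b) derive $Q$-atoms, so the $Q$-atoms that hold do not depend on $w$. For a position $p$, let $\mathrm{Lab}(p)$ be the set of labels $v$ for which all of $Q[v](p)$ holds. A *conflict* at $p$ is a pair $Q_i^0(p),Q_i^1(p)$ of atoms that hold. Clauses (1a) and (1b) add one modulo $N$, which gives the following facts.

- (a) If $v\in\mathrm{Lab}(p)$, then $(v+1)\bmod N\in\mathrm{Lab}(p^+)$.
- (b) If $|\mathrm{Lab}(p)|\ge2$, there is a conflict at $p$.
- (c) Suppose that $\mathrm{Lab}(p)=\{v\}$ and that no later position of the ray is an argument of an atom of $A$. Then, for all $i\ge0$, the $Q$-atoms holding at $p+i$ are exactly those of the label $(v+i)\bmod N$.

If $b$ is a $Q$-atom there is nothing more to prove. If some argument of $b$ is not a position, then $b$ holds exactly when $b\in A$. Four cases remain.

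*Case 1: $b=D_j(p,r)$ with $j<n$.* The dependence on $w$ can only come from an application of $(3_w)$ to $p$ and $r$. Unless $\mathrm{Lab}(r)=\{w\}$, this requires $|\mathrm{Lab}(r)|\ge2$. By (b), clause (2) then gives the same consequent. So there is at most one exception.

*Case 2: $b=D_n(p,r)$.* Apart from its $Q$-atoms, a derivation that uses $(3_w)$ applies it to $p$ and some $r+i$, then uses (4) $n$ times and (5) $i$ times. It exists exactly when $w\in\mathrm{Lab}(r+i)$, the set $\mathrm{Lab}(p)$ is nonempty, and some $Q_j^{1-w_j}(p)$ holds. By (a), such a derivation exists for some $i$ if and only if
$$\mathrm{Lab}(p)\text{ contains a label other than }w,\ \text{ and }\ \mathrm{Lab}(r+i)\ne\emptyset\text{ for some }i\ge0.\tag{$*$}$$
The only possible exception is a label $w$ with $\mathrm{Lab}(p)=\{w\}$.

*Case 3: $b$ is an $S$-atom with first argument $p$.* An $S$-atom with first argument $p'$ is derived by a chain of gate clauses. The chain starts either at an atom of $A$, or at $In(p')$ obtained by (6) or (7). By Lemma 5.2, we have the following fact.

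- (d) If $p'$ has height below $K$, then $Out(p')$ holds exactly when gate clauses alone derive it from $A$. This does not depend on $w$.

The clause is shallow, so (d) applies to $p^+$. Among the premises of (6) and (7) at $p$, only $Ok(p)$ can therefore depend on $w$. It is covered by Case 2.

*Case 4: $b=G(p)$.* This atom holds exactly when some $p'=p+i$ satisfies either $G(p')\in A$, or both $Out(p')$ and $0\in\mathrm{Lab}(p')$. By (d), it suffices to consider $p'$ of height at least $K$ with $0\in\mathrm{Lab}(p')$.

Neither $p'$ nor any later position is an argument of an atom of $A$. By Lemma 5.2, (6) and (7), the atom $Out(p')$ therefore holds exactly when there is a $j\ge0$ such that
$$N-1\in\mathrm{Lab}(p'+j)\quad\text{and}\quad Ok(p'),\dots,Ok(p'+j)\text{ all hold.}$$

Suppose that $|\mathrm{Lab}(p')|\ge2$. By (a) all later positions have at least two labels, so by $(*)$ they satisfy $Ok$, as does $p'$. The choice $j=N-1$ works for every $w$.

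Suppose instead that $\mathrm{Lab}(p')=\{0\}$. By (c), any suitable $j$ is at least $N-1$, so $Ok(p'+w)$ is required. Condition $(*)$ fails there, because $\mathrm{Lab}(p'+w)=\{w\}$. A derivation without $(3_w)$ would need an atom of $A$ with first argument $p'+w$, or a conflict at or after $p'+w$. Neither exists. So $Out(p')$ fails for every $w$.

Hence this case has no exception. ∎

### 5.4. Properties of equivalence queries

For each label $v$, let $C_v$ be the clause $Q[v](u)\to Ok(u)$. Let $C_*$ be $Q[0](u)\to G(u)$. These clauses are shallow and have size $O(n)$.

**Lemma 5.4.**

1. *$T_w\models C_v$ if and only if $v\ne w$.*
2. *No $T_w$ implies $C_*$.*
3. *$B\wedge C_0\wedge\dots\wedge C_{N-1}\models C_*$.*

*Proof.* From $Q[v](u)$ no conflict is derived, so part 1 follows from $(*)$.

For part 2, start from $Q[0](u)$. By (d), no $Out$-atom holds below height $K$. Every position on the ray of $u$ has exactly one label. By Case 4, $Out$ fails at all positions of height at least $K$ with label 0. So (8) is never applied.

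For part 3, clauses (1a) and (1b) label the ray of $u$, and the clauses $C_v$ give $Ok$ at each of its positions. Choose $p$ on this ray with label 0 and height at least $K$. Clause (6) gives $In(p+N-1)$. Alternating Lemma 5.2 with (7) gives $Out(p)$. Then (8) and (9) give $G(u)$. ∎

**Theorem 5.1.** *Suppose that a policy has a pump with $j$ variables, and let $\varphi$ be computable. For every $n\ge1$, the class $\mathrm{Horn}(\Gamma,\Delta)$ contains a family of $2^n$ expressions with the following properties.*

1. *They have size $O(n^2)$ and share $O(n)$ predicates of arity at most four. Each clause has at most $4j$ variables and is range restricted or constrained.*
2. *Every deterministic learner for the family can be forced, using counterexamples of size $O(n)$, either to put a term of depth greater than $\varphi(n)$ in a membership query or to make at least $2^n-1$ queries. This holds even if hypotheses are arbitrary sets of first order sentences.*

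*In particular, the class is not learnable.*

*Proof.* Part 1 follows from the construction. For part 2 we use an adversary in the style of [1]. It keeps a set of candidates for $w$, initially all labels. It answers a shallow membership query as in Lemma 5.3 and discards the exception, if any. It answers a hypothesis $H$ as follows.

- If $H$ fails to imply some clause of $B$, it returns that clause.
- Otherwise, if $H\models C_*$, it returns $C_*$.
- Otherwise, Lemma 5.4 gives a label $v$ with $H\not\models C_v$. It returns $C_v$ and discards $v$.

Each answer is correct for all remaining candidates, and each query discards at most one. After at most $2^n-2$ queries, two candidates remain. Their targets are inequivalent by Lemma 5.4, so the learner cannot have finished.

For the last assertion, take $\varphi(n)=2^n$. For large $n$, a polynomial time learner can afford neither alternative. ∎

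**Corollary 5.1.** *The lower bound of Theorem 5.1 holds, with four variables per clause, for the class of expressions in which each clause is range restricted or constrained. It also holds for range restricted expressions extended by one unit clause $U(x)$.*

*Proof.* Use the policy $(\{x\},\{x\})$ and the pump $u=x$, $u^+=f(x,\dots,x)$, where $f$ has positive arity.

For the second statement, add a new predicate $U$ and the unit clause $U(x)$. In every other clause, add $U(v)$ to the antecedent for each argument $v$ of the consequent. These clauses become range restricted, and the new target is equivalent to $T_w\wedge\forall x\,U(x)$. The same adversary works with $U(x)$ included in $B$. ∎

## 6. CLASSIFYING THE POLICIES

### 6.1. Linear policies

A *tower* of length $l$ is a sequence $v_1,\dots,v_l$ of transient terms in which each $v_i$ is an argument of $v_{i+1}$.

**Lemma 6.1.** *If the towers of a policy have bounded length, its growth is polynomially bounded.*

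*Proof.* Build a hull in rounds, adding in each round all transient terms whose arguments are already present. A term first added in round $i>1$ has an argument first added in round $i-1$. It therefore ends a tower of length $i$, so the number of rounds is bounded. A round takes $n$ terms to at most $n+|F|(n+1)^r$, where $r$ is the largest arity in $F$. ∎

**Lemma 6.2.** *A linear policy with arbitrarily long towers has a pump with at most two variables. It is decidable whether a linear policy has arbitrarily long towers.*

*Proof.* Let $d$ bound the depth of the patterns. The *top* of a term is obtained by deleting all nodes at distance more than $d$ from the root and replacing the remaining variables by one special symbol. There are finitely many tops. By linearity, the top of a term determines whether it is transient. Also, the top of $f(u_1,\dots,u_r)$ is determined by $f$ and the tops of the $u_i$.

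Form a finite graph on the tops of transient terms. It has an edge from $\tau$ to $\tau'$ when a term with top $\tau$ is an argument of a term with top $\tau'$. By the preceding remark this graph is computable, and its walks are exactly the sequences of tops of towers. So towers are unbounded exactly when it has a cycle.

Now take a tower in which $v_i$ and $v_j$ have the same top, with $i<j$. Replace all its variables by a single variable $z$, which changes no top. Write $v_j=E[v_i]$, where the context $E$ has one hole and the path to the hole follows the tower. By induction, all the terms $E^l[v_i]$ have the top of $v_i$.

With a new variable $x$, put
$$u=E^{d+1}[x],\qquad u^+=E[u]=u\{x\mapsto E[x]\}.$$
The variable $x$ is at distance more than $d$ from the root of $u$, so $u$ has the top of $v_i$. The subterms of $E$ off the path to the hole already occur in $u$. Hence the terms of $u^+$ that do not occur in $u$ lie on that path, above the hole. They have the tops of $v_{i+1},\dots,v_j$, so they are transient. ∎

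Combining these lemmas with Theorems 4.1 and 5.1 gives the main result.

**Theorem 6.1.** *For a linear policy exactly one of the following holds, and one can decide which.*

1. *Towers have bounded length. Then, for every fixed arity and number of variables per clause, $\mathrm{Horn}(\Gamma,\Delta)$ is learnable in polynomial time with hypotheses from the class.*
2. *Towers have unbounded length. Then the lower bound of Theorem 5.1 holds in $\mathrm{Horn}(\Gamma,\Delta)$, with arity at most four and at most eight variables per clause.*

### 6.2. Policies with repeated variables

No effective criterion covers all policies.

**Theorem 6.2.** *Given $F$ and a policy, it is undecidable whether $\mathrm{Horn}(\Gamma,\Delta)$ is learnable.*

*Proof.* It is undecidable whether a deterministic two-counter machine halts from zero counters [15]. Take such a machine with states $1,\dots,\ell$. Assume that 1 is initial, that $\ell\ne1$ is the halting state, and that the counters are cleared before halting.

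Let $F$ consist of a constant $0$, a unary $f$, and symbols $h_1,\dots,h_\ell$ of arity five. The term $h_i(x,c_1,c_2,y,z)$ represents a configuration with state $i$, previous configuration $x$, counters $c_1$ and $c_2$, remaining time $y$ and initial time $z$. As a value of counter 1, the term $0$ means zero, and $h_l(x,c_1,c_2,y,z)$ means one more than $c_1$. Counter 2 uses $c_2$ in the same way.

For $i\ne\ell$, let $\kappa=h_i(x,c_1,c_2,f(y),z)$. We let $\Gamma=\Delta$ contain the following patterns.

- If state $i$ increments counter 1 and goes to $j$, include $h_j(\kappa,\kappa,c_2,y,z)$.
- Suppose that state $i$ goes to $j$ when counter 1 is zero, and otherwise decrements it and goes to $j'$. Include $h_j(\kappa,0,c_2,y,z)\{c_1\mapsto0\}$. For each $l$, include also $h_{j'}(\kappa,c_1',c_2,y,z)\{c_1\mapsto h_l(x',c_1',c_2',y',z')\}$.
- Include the symmetric patterns for instructions on counter 2.
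- Include the *restart* pattern $h_1(h_\ell(x,c_1,c_2,y,z),0,0,z,z)$.

Each term $v$ is the first argument of at most one transient term, which we call $\mathrm{next}(v)$. Its other arguments are subterms of $v$ or $0$. Every term of $\mathrm{hull}(U)$ is obtained by iterating $\mathrm{next}$ from a term of $U$.

Suppose that the machine does not halt, and let $v\in U$ with $|U|\le n$. Each step other than a restart removes one $f$ from the fourth argument and keeps the fifth. So fewer than $n$ steps from $v$ occur before the sequence ends or restarts. After a restart the sequence follows the computation from the initial configuration. It never restarts again, and so has fewer than $n$ further steps. Thus $g(n)\le n+2n^2$, and the class is learnable by Theorem 4.1.

Suppose that the machine halts after $q$ steps, and put $u=h_\ell(x,0,0,y,f^q(y))$. Then
$$u^+=\mathrm{next}^{q+1}(u)=h_\ell(\mathrm{next}^q(u),0,0,y,f^q(y))$$
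is an instance of $u$, contains $u$ properly, and has the same variables. Its new terms are $\mathrm{next}(u),\dots,\mathrm{next}^{q+1}(u)$, which are transient. This is a pump, so the class is not learnable by Theorem 5.1. ∎

## 7. CONCLUSIONS

For linear policies, closedness means that there are no transient terms, while learnability means that their towers are bounded. The table gives examples, with $f$ and $h$ unary. The first two rows are due to [4], and the others follow from Theorem 6.1.

| May create | May drop | Closed | Learnable |
|---|---|---|---|
| nothing | anything | yes | yes |
| anything | nothing | yes | yes |
| $f(h(x))$ | anything | no | yes |
| anything | $f(h(x))$ | no | yes |
| $f(h(x)),\ h(f(x))$ | anything | no | no |
| $f(x)$ | $f(x)$ | no | no |

Our algorithm takes the generalisation and removal of terms from [4], and its list update from [2, 3, 8]. Reasoning inside a closure of the terms of a query comes from work on local theories [14, 9]. The new steps are a minimisation that preserves frames and the count of minimal frames. On closed classes the bounds of [4] are sharper than ours. Krishna Rao and Sattar [12] also allow additional terms, but use subsumption queries. We do not claim to cover their class.

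The closest negative result is that of Konev, Lutz, Ozaki and Wolter [11] for the description logic $\mathcal{EL}$. There, existential restrictions on either side of an inclusion can be learned with polynomially many queries of polynomial size, but not on both sides together. Corollary 5.1 exhibits a similar interaction in definite clauses. In addition, it allows arbitrary theories as hypotheses and any computable bound on the depth of membership queries. For first order Horn expressions, the VC dimension bounds of [5] are polynomial in the size parameters. The hardness results of [7] for recursive programs are conditional and concern learning from random examples.

Two questions remain open. The gate uses arity four, and we do not know whether the dichotomy has the same boundary at smaller arities. We have also not classified the non-linear policies that have neither polynomial growth nor a pump.
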